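# The Exact Regret of Online Probe Allocation for Classical and Quantum Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network tomography divides a budget of $T$ end-to-end probes among several experiments, and the best division depends on the unknown link parameters. Wang et al. treated this task as online experimental design. They proved regret $\tilde O(T^{-1/2})$ when every probe is needed and $\tilde O(T^{-1/3})$ otherwise. We show that in regular tomography models the correct order is $1/T$ in both cases, and we determine the constant. On the methodological side, we give an algorithm with expected regret $O(1/T)$ at every parameter, even if the optimal allocation is sparse, discontinuous or not unique. When the optimal allocation is Lipschitz, the bound is uniform, and $T$ times the optimal Bayes regret converges to an explicit Cramér–Rao term plus the least cost of a warm start. On the application side, the $O(1/T)$ bound covers every identifiable loss network with unicast or multicast probes. For the classical unicast star and the quantum bit-flip star, we obtain the exact minimax constants.

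## I. Introduction

Network tomography infers the parameters $\mu$ of $L$ internal links from measurements at the edge of a network [2]–[4]. The operator can choose among $M$ probing experiments, and the accuracy of the estimate depends on the fraction of the budget given to each. The optimal fractions $\phi^*(\mu)$ must be learned while probing.

Wang et al. [1] measure the cost of this learning by the regret $R_T$, the excess of a design criterion over its minimum. Their algorithm, OPAL, performs every probe $\xi T$ times and then chases an estimate of $\phi^*$. Their main theorem assumes Lipschitz continuity and an estimator with convergence exponent $\gamma$. It bounds $R_T$, with probability $1-1/T$, by $\tilde O((\xi T)^{-\gamma})$ plus a term $O(\xi)$ that appears when some optimal fraction is below about $\xi$. For $\gamma=1/2$ this gives $\tilde O(T^{-1/2})$ at interior optima and $\tilde O(T^{-1/3})$ in general.

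Smoothness of the criterion suggests a rate of $1/T$ at interior optima. The boundary is harder. Each use of an unneeded probe costs order $1/T$ and cannot be undone. An algorithm with regret $O(1/T)$ can therefore waste only a bounded expected number of probes, and those few probes enter the leading constant.

### A. Contributions

▶ First, we give Trimmed Online Probe Allocation (TOPAL), which needs only a bounded initial phase and $O(\log T)$ updates (Section III).

▶ Second, we prove that its regret at every parameter is $O(1/T)$ in expectation. For finitely many outcomes, it is $O(\log T/T)$ with probability $1-1/T$. Neither uniqueness nor continuity of $\phi^*$ is needed. Under the Lipschitz assumption of [1], these bounds are uniform (Theorem 1).

▶ Third, under that assumption we prove matching lower bounds. We find the limit of $T$ times the optimal Bayes regret for every continuous prior density, allowing the support of $\phi^*$ to vary with $\mu$ (Theorem 2).

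▶ Finally, we settle both case studies of [1] (Theorems 3 and 4).

| Setting | Bound in [1] | Expected regret here |
|---|---|---|
| Classical unicast star | $\tilde O(T^{-1/2})$ | $\Theta(1/T)$, exact minimax constant |
| Quantum bit-flip star | $\tilde O(T^{-1/3})$ | $\Theta(1/T)$, exact minimax constant |
| Any identifiable loss network | conditions not verified | $O(1/T)$ at every parameter |

Our hypotheses are structural: a compact parameter set, a regular likelihood and a smooth criterion. They do not follow from the abstract conditions of [1]. They do cover the A- and D-criteria and both models analyzed there, with parameters bounded away from $0$ and $1$.

### B. Related Works

He et al. [3] proposed an asymptotically convergent design for tomography, and [1] gave the first regret bounds. For general convex functions of sampling proportions, Berthet and Perchet [5] obtain $O(\log^2T/T)$ at strongly convex interior optima, $O(\log T/T)$ at strictly optimal vertices, and $\tilde O(T^{-1/2})$ otherwise. In our normalization, Fontaine et al. [6] obtain $O(\log^2T/T)$ for heteroscedastic regression when the covariates form a basis. Li and Simchi-Levi [7] give second-order rates, sharp up to logarithms, for batched causal experiments with positive propensities.

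First-order efficiency of sequential nonlinear designs is classical [8]. In response-adaptive trials, the asymptotic covariance of the allocation obeys a Cramér–Rao bound [9], which can be attained [10]–[12]. Our term $\kappa$ is that covariance measured in the Hessian of the criterion, so it originates in this literature. Such limit laws do not determine the regret at the boundary, because they cannot detect $o(\sqrt T)$ wasted probes.

Chasing an estimated optimum comes from [1], [13]. Bounded regret through shared parameters is known for structured bandits [14], and small probabilities are thresholded in revenue management [15]. We also use a standard perturbation argument [16] and the van Trees method [18].

## II. Modeling and Formulation

The parameter $\mu$ lies in a known compact convex set $\Theta\subset\mathbb R^L$ with nonempty interior. Each use of a probe $m\in\mathcal M=\{1,\dots,M\}$ returns an independent observation with density $f_m(\cdot;\mu)$ and Fisher information $I_m(\mu)$. For $x\in\mathbb R^M$ put
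$$I(\mu;x)=\sum_m x_mI_m(\mu).$$
Maximum likelihood estimates (MLEs) are taken over $\Theta$, and all ties are broken measurably. We write $|\cdot|$ for the Euclidean or Frobenius norm.

A design criterion is a function $F(\mu;\phi)=\Psi(I(\mu;\phi))$ on the simplex $\Delta^{M-1}$. Let $\Phi^*(\mu)$ be its set of minimizers. An algorithm knows $T$ and chooses probes adaptively, possibly at random. If $S_T$ is its vector of probe counts and $\phi_T=S_T/T$, its regret is
$$R_T=r(\mu;\phi_T),\qquad r(\mu;\phi)=F(\mu;\phi)-\min F(\mu;\cdot).$$

Call $\mathcal B\subseteq\mathcal M$ *identifying* if $\sum_{m\in\mathcal B}I_m(\mu)\succ0$ for some $\mu\in\Theta$. For $x\ge0$ define
$$\iota(x)=\max_{\mathcal B\text{ identifying}}\ \min_{m\in\mathcal B}x_m .$$
A *warm start of level* $n\ge1$ is an adaptive probing rule of bounded length whose final counts $S$ always satisfy $\iota(S)\ge n$. Let $\Pi_n$ be the set of these rules. Performing each probe once is a warm start of level $1$.

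## III. TOPAL: A Trimmed Online Experimental Design Algorithm

To *split* rounds in given proportions means to round each share up or down while preserving the total.

**Algorithm 1 (TOPAL).** The inputs are $T$ and $\pi\in\Pi_n$. Set
$$T'=T-\lceil T^{3/4}\rceil,\quad n_k=2^kn,\quad \tau_k=\frac{n_k^{-1/3}}{2M},\quad K=\min\{k:n_k\ge T'\}.$$
Let $t_0=0$. For $k\ge1$, let $t_k=\min\{n_k,T'\}$ and $s_k=t_k-t_{k-1}$.

1. *Initial phase.* Run $\pi$. Choose an identifying set whose probes were each performed at least $n$ times. Let $\hat\mu_0$ be the MLE from the first $n$ observations of each of them.
2. *Chasing phase.* For $k=1,\dots,K$:
   - Choose $\psi_k\in\Phi^*(\hat\mu_{k-1})$.
   - Split $s_k$ rounds in proportion to $(\psi_{k,m}-\tau_k)_+$.
   - Let $\hat\mu_k$ be the MLE from the $t_k$ observations of this phase.
3. *Closing phase.* Let $S$ be the counts so far, and define the overshoot $\mathrm{ov}(\phi)=\sum_m(S_m-T\phi_m)_+$.
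   - Choose $\psi_{K+1}\in\Phi^*(\hat\mu_K)$.
   - If $\mathrm{ov}(\psi_{K+1})\le\sqrt T$, set $\psi=\psi_{K+1}$. Otherwise set $\psi=\bar\psi:=\sum_{k\le K}s_k\psi_k/T'$.
   - Split the remaining rounds in proportion to $(T\psi_m-S_m)_+$, and output $\hat\mu_K$.

Trimming by $\tau_k$ postpones a probe until the data show that it is needed. The closing phase makes up the resulting deficits.

## IV. Analysis

### A. Conditions on Network Tomography

**Condition 1 (Regular Model).** The densities are positive, and their logarithms are $C^3$ in $\mu$ on a convex neighborhood of $\Theta$. There, the derivatives of $\log f_m(y;\cdot)$ of orders one to three are bounded by an envelope depending only on $m$ and $y$. The envelope has an exponential moment, uniformly over $\Theta$.

Further, $\mathcal M$ is identifying. Every identifying set has positive definite total information throughout $\Theta$, and the laws of its probes determine $\mu$.

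Put $\alpha=1$ if the envelope is bounded, as it is for finitely many outcomes, and $\alpha=3$ otherwise.

**Condition 2 (Smooth Criterion).** On positive definite matrices, $\Psi$ is $C^2$ with positive definite Hessian. It equals $+\infty$ at singular matrices and tends to $+\infty$ on approaching them.

Examples are $\operatorname{tr}X^{-1}$, $1/\det X$ and $-\log\det X$. The next condition is the second half of Condition 1 in [1]. We use it only where stated.

**Condition 3 (Lipschitz Optimum).** The optimum $\phi^*(\mu)$ is unique, and $|\phi^*(\mu)-\phi^*(\nu)|\le\beta|\mu-\nu|$ on $\Theta$.

By strict convexity, all allocations in $\Phi^*(\mu)$ have the same information matrix $I^*(\mu)$. Define the *gaps* and the *active set* by
$$g_m(\mu)=\langle\nabla\Psi(I^*(\mu)),I_m(\mu)-I^*(\mu)\rangle,\qquad A(\mu)=\{m:g_m(\mu)=0\}.$$
First-order optimality says that $g_m\ge0$ and that optimal allocations are supported on $A(\mu)$. Let
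$$D(\mu;\phi)=r(\mu;\phi)-\sum_m g_m(\mu)\phi_m.$$
This is the Bregman divergence of $\Psi$ between $I(\mu;\phi)$ and $I^*(\mu)$. The regret thus splits into two nonnegative terms:
$$TR_T=\Gamma_T+T\,D(\mu;\phi_T),\qquad \Gamma_T=\sum_m g_m(\mu)S_{T,m}.\tag{1}$$
We call $\Gamma_T$ the *gap cost*. For a rule $\pi$ of bounded length, $b_\pi(\mu)$ denotes its expected gap cost.

Under Condition 3, $\phi^*$ has a Jacobian $J$ almost everywhere, by Rademacher's theorem. Let $H=\nabla^2_\phi F$ and $G=\partial_\mu\nabla_\phi F$, both evaluated at $(\mu,\phi^*(\mu))$. Let $E(\mu)$ be the space of zero-sum vectors supported on $A(\mu)$. With $Z\sim N(0,I^*(\mu)^{-1})$, define
$$\kappa(\mu)=\tfrac12\operatorname{tr}\big(J^\top HJ\,I^*(\mu)^{-1}\big),\qquad
\bar\kappa(\mu)=\mathbb E\sup_{x\in E(\mu)}\big\{x^\top GZ-\tfrac12x^\top Hx\big\}.$$
The second quantity may be infinite, but it is defined even where $\phi^*$ has a kink.

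### B. Regret of TOPAL

Positive constants $c,C$ depend only on the model and the criterion. Subscripts indicate further dependence.

**Theorem 1.** *Assume Conditions 1 and 2, and run TOPAL with $\pi\in\Pi_n$.*

*(a) For all $T\ge T_\pi$ and every $\mu\in\Theta$,*
$$\mathbb E_\mu R_T\le\min\Big\{\frac{C_{\pi,\mu}}T,\frac C{\sqrt T}\Big\},\qquad
\mathbb P_\mu\Big(R_T>\frac{C_{\pi,\mu}\log^\alpha T}{T}\Big)\le\frac1T .$$
*For $\mu\in\operatorname{int}\Theta$, also $T\,\mathbb E_\mu|\hat\mu_K-\mu|^2\to\operatorname{tr}I^*(\mu)^{-1}$.*

*(b) Under Condition 3, $C_{\pi,\mu}$ can be chosen independently of $\mu$.*

*(c) Under Condition 3, at each $\mu\in\operatorname{int}\Theta$ where $\phi^*$ is differentiable,*
$$\limsup_{T\to\infty}T\,\mathbb E_\mu R_T\le\kappa(\mu)+b_\pi(\mu)+C/n .$$
*For any sequence $\mu_T\to\mu\in\operatorname{int}\Theta$, without differentiability,*
$$\limsup_{T\to\infty}T\,\mathbb E_{\mu_T}R_T\le\bar\kappa(\mu)+b_\pi(\mu)+C/n.\tag{2}$$
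*The term $C/n$ can be omitted if all gaps vanish on $\Theta$.*

**Implications of Theorem 1.** *First*, performing each probe once at the start suffices for the rate $1/T$. There is no exploration fraction to tune, and zero entries of $\phi^*$ do not slow the rate.

*Second*, the rate $T^{-1/2}$, described in [1] as near-optimal by comparison with [6], is not optimal under Condition 3. It is the correct worst-case rate without that condition. Take $\Theta=[1/4,1/2]$ and two Bernoulli probes with means $\mu$ and $\mu^2$, so that $I_2/I_1=4\mu/(1+\mu)$. At $\mu=1/3\pm T^{-1/2}$, opposite probes have gaps of order $T^{-1/2}$, and the laws of the two histories have bounded divergence. Tool (T5) of Appendix A, applied to the event $\{S_{T,1}\ge T/2\}$, gives regret $\Omega(T^{-1/2})$ at one of these points.

**Proof Overview of Theorem 1.** Every estimated optimum is informative about all links, so estimation succeeds without further forced exploration. Probes with positive gaps are then used only boundedly often in expectation. Each target lies within a constant times the estimation error of the polytope $\Phi^*(\mu)$, and $D$ is quadratic in the distance to that polytope. Under Condition 3, trimming keeps the last target reachable, so $\phi_T$ essentially equals $\phi^*(\hat\mu_K)$. Appendices A and B give the proof.

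### C. Matching Lower Bounds

For a continuous probability density $w$ on $\Theta$, define
$$\mathcal R_T(w)=\inf_{\text{algorithms}}\int\mathbb E_\mu R_T\,w(\mu)\,d\mu,\qquad B_n(w)=\inf_{\pi\in\Pi_n}\int b_\pi w .$$

**Theorem 2.** *Assume Conditions 1–3. In (a) and (b), let $\phi^*$ be differentiable at $\mu\in\operatorname{int}\Theta$.*

*(a) For every algorithm and every neighborhood $U\subseteq\Theta$ of $\mu$,*
$$\liminf_{T\to\infty}T\sup_{\nu\in U}\mathbb E_\nu R_T\ge\kappa(\mu).$$

*(b) If $\kappa(\mu)>0$, then for large $T$ every algorithm satisfies*
$$\sup_{\nu\in\Theta}\mathbb P_\nu(R_T>c_\mu\log T/T)\ge \tfrac14T^{-1/2}.$$

*(c) For every $w$,*
$$\lim_{T\to\infty}T\,\mathcal R_T(w)=\int\kappa w+B(w),\qquad B(w):=\lim_{n\to\infty}B_n(w),$$
*and $0\le B(w)-B_n(w)\le C/n$. TOPAL attains this limit with warm starts of slowly growing level.*

By (b), the order $\log T/T$ is optimal at the confidence level used in [1]. By (c), TOPAL loses nothing after its warm start, even in the leading constant. The proof is in Appendix C.

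## V. Case Study for Classical Network Tomography

Let $\Theta$ be a box in $(0,1)^L$, and let link $\ell$ deliver a packet independently with probability $\mu_\ell$. Consider any topology with any family of unicast and multicast probes that identifies $\mu$.

**Regularity.** For a subset $R$ of the receivers of probe $m$, let $q_{m,R}$ be the indicator vector of the links leading to $R$. All of $R$ receive the packet with probability $\exp(q_{m,R}^\top\log\mu)$. By inclusion–exclusion, these numbers and the law of the probe determine each other linearly.

A set of probes therefore has nonsingular information exactly when its vectors $q_{m,R}$ span $\mathbb R^L$. This property does not depend on $\mu$, and it is equivalent to these probes determining $\log\mu$. After impossible outcomes are discarded, Condition 1 holds with $\alpha=1$. Hence Theorem 1(a) applies to every such network.

**Lipschitz Continuity.** A unicast path with indicator $q_m$ and success probability $p_m$ has information
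$$I_m(\mu)=\frac{p_m}{1-p_m}\operatorname{diag}(\mu)^{-1}q_mq_m^\top\operatorname{diag}(\mu)^{-1}.$$
By Lemma 5(iv), Condition 3 holds if the matrices $q_mq_m^\top$ are linearly independent. This is the case when monitors are leaves and each pair of monitors has at most one path, since the entry indexed by a path's two access links is nonzero for that path alone.

**Exact Minimax Regret.** Suppose now that $M=L\ge2$ and that the matrix $Q$ with rows $q_m^\top$ is invertible, as in the star of [1]. For the A-criterion, inverting $I(\mu;\phi)$ gives (see also [3])
$$F=\sum_m\frac{a_m^2}{\phi_m},\qquad a_m^2=\frac{1-p_m}{p_m}\sum_\ell\mu_\ell^2\big((Q^{-1})_{\ell m}\big)^2,\qquad \phi_m^*=\frac{a_m}{\sum_ja_j}.$$

**Theorem 3.** *For every nondegenerate closed box $\Theta_0\subset\operatorname{int}\Theta$,*
$$\lim_{T\to\infty}T\inf_{\text{algorithms}}\sup_{\mu\in\Theta_0}\mathbb E_\mu R_T=\max_{\Theta_0}\kappa>0,$$
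*where*
$$\kappa=\Big(\sum_ja_j\Big)^2\sum_m\frac{(\nabla\phi_m^*)^\top (I^*)^{-1}\nabla\phi_m^*}{\phi_m^*}.$$
*TOPAL attains the limit when it starts by performing each probe once.*

*Proof.* The optimum is smooth and has full support. All gaps therefore vanish, and $\bar\kappa=\kappa$ by Lemma 7. The formula follows from $H=2(\sum_ja_j)^2\operatorname{diag}(\phi^*)^{-1}$.

For the upper bound, apply (2) along convergent subsequences of nearly worst parameters. The lower bound follows from Theorem 2(a) and continuity of $\kappa$.

For positivity, choose a path that is minimal under inclusion and send its link parameters to $1$. Its optimal fraction tends to $0$. Thus the analytic map $\phi^*$ is nonconstant on $(0,1)^L$, and $J\ne0$ almost everywhere. ∎

## VI. Case Study for Quantum Network Tomography

Consider the bit-flip star with $L\ge2$ links and root-independent multicast probes [1], [4]. Probe $m$ returns independent $\mathrm{Bernoulli}(\mu_\ell)$ bits for all $\ell\ne m$. Let $\Theta\subset(0,1)^L$ be a box whose interior contains $\Theta_0=[a,1-a]^L$, where $0<a<1/2$. Put $\sigma_\ell^2=\mu_\ell(1-\mu_\ell)$.

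**Regularity and Lipschitz Continuity.** We have $I_m=\operatorname{diag}(\mathbb 1\{\ell\ne m\}/\sigma_\ell^2)$. The identifying sets are those with at least two probes, and the $I_m$ are linearly independent. So Conditions 1 and 3 hold.

**Gaps and Curvature.** The A-criterion is $F=\sum_\ell\sigma_\ell^2/(1-\phi_\ell)$. Let $\lambda$ solve $\sum_\ell(1-\sigma_\ell/\lambda)_+=1$. First-order optimality gives
$$\phi_\ell^*=(1-\sigma_\ell/\lambda)_+,\qquad g_\ell=(\sigma_\ell^2-\lambda^2)_+,\qquad A=\{\ell:\sigma_\ell\le\lambda\}.$$

For $\ell\in A$ put $u_\ell=\sigma_\ell/\lambda$. On zero-sum vectors, $H$ and $G$ act as diagonal matrices with entries $2\lambda^2/u_\ell$ and $\lambda^2(1-2\mu_\ell)/\sigma_\ell^2$. The $Z_\ell$ are independent with variances $\sigma_\ell^2/u_\ell$.

Let $y=GZ$, and let $\bar y$ be its $u$-weighted mean on $A$. The supremum defining $\bar\kappa$ equals $\sum_{\ell\in A}u_\ell(y_\ell-\bar y)^2/(4\lambda^2)$. Taking expectations gives
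$$\bar\kappa(\mu)=\frac{\lambda^2}4\sum_{\ell\in A}\frac{(1-2\mu_\ell)^2}{\sigma_\ell^2}\Big(1-\frac{\sigma_\ell}{\sum_{j\in A}\sigma_j}\Big).$$

**Exact Minimax Regret.** Define
$$V_n=\inf_\pi\sup_{\mu\in\Theta_0}\{\bar\kappa(\mu)+b_\pi(\mu)\},$$
where $\pi$ ranges over mixtures of the finitely many deterministic $n$-round rules. This game does not involve $T$.

**Theorem 4.** *The limit*
$$V=\lim_{T\to\infty}T\inf_{\text{algorithms}}\sup_{\mu\in\Theta_0}\mathbb E_\mu R_T$$
*exists and satisfies $0<V_n\le V\le V_n+C/n$ for all $n$. TOPAL attains it with warm starts of slowly growing level.*

The proof is in Appendix D.

This model also shows that the term $B(w)$ in Theorem 2 cannot be dropped. Take $L\ge3$, $a=0.05$ and a positive density $w$. Since $\lambda\le\sigma_i+\sigma_j$ for $i\ne j$, a link near $1/2$ has a positive gap when two other links are near $a$. The first probe is chosen without data, so $B(w)\ge\min_m\int g_mw>0$. No algorithm attains the Cramér–Rao constant $\int\kappa w$ here.

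## VII. Conclusion

In regular tomography models, online probe allocation has expected regret $O(1/T)$, whether or not every probe is needed. For Lipschitz optima, we determined the Bayes constant in general and the minimax constant in both case studies of [1]. We have not determined the minimax constant for all models with positive gaps, or the dependence of $C$ and $T_\pi$ on the size of the network.

## Appendix A: Preliminary Lemmas

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use five standard tools.

- **(T1)** *Hoffman [17].* If a finite system of linear equations and inequalities is feasible, the distance of any point to its solution set is at most a constant times the largest violation.
- **(T2)** *Rio [19].* Real martingale differences satisfy $\|\sum_id_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ for $p\ge2$.
- **(T3)** *Morrey.* For $C^1$ functions, $\sup_\Theta|u|\le C\big(\int_\Theta(|u|^{2L}+|\nabla u|^{2L})\big)^{1/(2L)}$.
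- **(T4)** *Martingale CLT [20].* Suppose the conditional covariances of a martingale difference array sum, in probability, to a deterministic limit $\Sigma$, and its third absolute moments sum to $o(1)$. Then its sum converges in law to $N(0,\Sigma)$.
- **(T5)** *Bretagnolle–Huber [21, Thm. 14.2].* For any event $\mathcal E$, $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

The envelope in Condition 1 permits differentiation under the integral. Hence $I_m$ is $C^1$, and the Kullback–Leibler divergence of probe $m$ satisfies, uniformly on $\Theta$,
$$\mathrm{KL}_m(\mu,\nu)=\tfrac12(\nu-\mu)^\top I_m(\mu)(\nu-\mu)+O(|\nu-\mu|^3).\tag{3}$$
Let $d_\mu(\phi)$ be the distance from $\phi$ to $\Phi^*(\mu)$.

**Lemma 5.** *Assume Conditions 1 and 2.*

*(i) For $x\ge0$,*
$$c\,\iota(x)\le\lambda_{\min}I(\mu;x)\le C\iota(x),\qquad \sum_mx_m\mathrm{KL}_m(\mu,\nu)\ge c\,\iota(x)|\mu-\nu|^2.$$
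*Every $\psi\in\Phi^*(\nu)$, for every $\nu$, has $\iota(\psi)\ge c$.*

*(ii) $D(\mu;\phi)\ge c|I(\mu;\phi)-I^*(\mu)|^2\ge c_\mu d_\mu(\phi)^2$.*

*(iii) If $\psi\in\Phi^*(\nu)$, then*
$$r(\mu;\psi)\le C|\nu-\mu|\,d_\mu(\psi),\qquad d_\mu(\psi)\le C_\mu|\nu-\mu|.$$
*The maps $I^*$ and $g_m$ are continuous, and they are Lipschitz under Condition 3. If $|\nu-\mu|\le c_\mu$, then $A(\nu)\subseteq A(\mu)$.*

*(iv) If $I_1(\mu),\dots,I_M(\mu)$ are linearly independent for every $\mu$, then Condition 3 holds.*

*Proof.* (i) For identifying $\mathcal B$, compactness gives $\sum_{\mathcal B}I_m\succeq c\,\mathrm{Id}$. The continuous function $\sum_{\mathcal B}\mathrm{KL}_m$ is positive off the diagonal, so (3) shows that it is at least $c|\mu-\nu|^2$. This proves both lower bounds.

The set $\{m:x_m>\iota(x)\}$ is not identifying. Evaluating $I(\mu;x)$ on a null vector of this set's information gives the upper bound.

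The criterion at the uniform allocation is bounded on $\Theta$. Condition 2 then forces $\lambda_{\min}I^*(\nu)\ge c$, and hence $\iota(\psi)\ge c$.

Consequently there is $\lambda_0>0$ with $I(\mu;\psi)\succeq2\lambda_0\mathrm{Id}$ for all $\mu,\nu$ and all $\psi\in\Phi^*(\nu)$. Define the compact convex set
$$\mathcal F=\{\phi\in\Delta^{M-1}:I(\mu;\phi)\succeq\lambda_0\mathrm{Id}\text{ for all }\mu\in\Theta\}.$$
On $\Theta\times\mathcal F$, both $F$ and $\nabla_\phi F$ are $C^1$, and $D(\mu;\phi)\le Cd_\mu(\phi)^2$.

(ii) On the first half of the segment from $I^*(\mu)$ to $I(\mu;\phi)$, the Hessian of $\Psi$ is uniformly positive definite. Taylor's formula and convexity give the first inequality. The second is (T1), because $\Phi^*(\mu)=\{\phi\in\Delta^{M-1}:I(\mu;\phi)=I^*(\mu)\}$.

(iii) Let $\phi$ be the point of $\Phi^*(\mu)$ nearest to $\psi$, and put $u=F(\mu;\cdot)-F(\nu;\cdot)$. Optimality of $\psi$ at $\nu$ gives
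$$r(\mu;\psi)\le u(\psi)-u(\phi)\le C|\nu-\mu|\,d_\mu(\psi).$$
Since $r\ge D$, part (ii) yields the distance bound. It also yields $|I^*(\nu)-I^*(\mu)|\le C|\nu-\mu|^{1/2}$. Thus the gaps are continuous, and positive gaps stay positive near $\mu$. Under Condition 3, $I^*(\mu)=I(\mu;\phi^*(\mu))$ is Lipschitz, and so are the gaps.

(iv) By compactness, $|I(\mu;x)|\ge c|x|$ for all $\mu$ and $x$. The optimum is therefore unique, and the constants in (ii) and in the distance bound are uniform. ∎

**Lemma 6.** *Assume Conditions 1 and 2, and let $\varepsilon_k=|\hat\mu_k-\mu|$ in TOPAL. For $T\ge T_\pi$, $p\ge1$ and $0\le k\le K$,*
$$\|\varepsilon_k\|_p\le Cp^{\alpha/2}n_k^{-1/2}.$$
*If the true parameters $\mu_T$ converge to $\mu\in\operatorname{int}\Theta$, then $\sqrt T(\hat\mu_K-\mu_T)$ converges to $N(0,I^*(\mu)^{-1})$, in law and with all moments.*

*Proof.* Consider a fixed number $t$ of adaptively collected observations, with counts $N$ and log-likelihood $\Lambda$. Put
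$$Y(\nu)=\Lambda(\nu)-\Lambda(\mu)+\sum_mN_m\mathrm{KL}_m(\mu,\nu).$$
Each first or second derivative of $Y$ at a fixed $\nu$ is a sum of $t$ martingale differences, each of $L^p$ norm at most $Cp^{(\alpha-1)/2}$. By (T2), the sum has norm at most $Cp^{\alpha/2}\sqrt t$.

Apply (T3) to the components of $\nabla Y$, followed by Minkowski's integral inequality. This gives the same bound for $W=\sup_\Theta|\nabla Y|$ when $p\ge2L$, and hence for all $p\ge1$. Since $Y(\mu)=0$, Lemma 5(i) shows that the MLE satisfies
$$c\,\iota(N)|\hat\mu-\mu|^2\le Y(\hat\mu)\le W|\hat\mu-\mu|.\tag{4}$$

For $k=0$, draw the observations of every probe in advance. Apply (4) to the first $n$ observations of each fixed identifying set, and sum the errors over these finitely many sets.

For $k\ge1$, batch $j=\min\{k,K-1\}$ has size $s_j\ge n_k/4$. It performs each probe of some identifying set at least $s_j(c-\tau_j)-1$ times. Hence $\iota(N)\ge cn_k$ once $n_k\ge C$, and (4) applies. For smaller $n_k$, use the diameter of $\Theta$.

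For the limit law, the chasing counts satisfy $N/T'=\bar\psi+O(T^{-1/3})$. Convexity and Lemma 5(iii) give
$$\mathbb E\,r(\mu_T;\bar\psi)\le CT^{-1}\sum_{k\le K}\sqrt{n_k}\to0.$$
By Lemma 5(ii), $I(\mu_T;N/T')\to I^*(\mu)$ in probability. Tool (T4) now gives $\nabla\Lambda(\mu_T)/\sqrt{T'}\Rightarrow N(0,I^*(\mu))$.

By (T2) and the third-derivative envelope, $-\nabla^2\Lambda/T'\to I^*(\mu)$ in probability, uniformly on the segment from $\mu_T$ to $\hat\mu_K$. With probability tending to one, $\hat\mu_K$ is interior, so $\nabla\Lambda(\hat\mu_K)=0$. Expanding this equation gives the limit law. The moment bounds give convergence of moments. ∎

**Lemma 7.** *Assume Conditions 1–3, and let $\mu\in\operatorname{int}\Theta$. As $\nu,\nu'\to\mu$,*
$$r(\nu;\phi^*(\nu'))\le\sup_{x\in E(\mu)}\big\{x^\top G(\nu-\nu')-\tfrac12x^\top Hx\big\}+o(|\nu-\nu'|^2).$$
*If $\phi^*$ is differentiable at $\mu$ and $\phi^*(\mu)$ has support $A(\mu)$, then $\bar\kappa(\mu)=\kappa(\mu)$.*

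*Proof.* Put $\phi'=\phi^*(\nu')$ and $x=\phi'-\phi^*(\nu)$. Then $|x|\le\beta|\nu-\nu'|$, and $x\in E(\mu)$ by Lemma 5(iii). Taylor expansion at $\phi'$ gives
$$r(\nu;\phi')=x^\top\nabla_\phi F(\nu;\phi')-\tfrac12x^\top Hx+o(|x|^2).$$
Optimality at $\nu'$ gives $x^\top\nabla_\phi F(\nu';\phi')\le0$. Subtracting this quantity and expanding in the parameter proves the inequality.

Under the last hypothesis, the support of $\phi^*$ is constant near $\mu$. Thus $x^\top\nabla_\phi F(\nu;\phi^*(\nu))=0$ for all $x\in E(\mu)$, and differentiation gives $x^\top(G+HJ)=0$. The supremum defining $\bar\kappa$ is therefore attained at $x=-JZ\in E(\mu)$, with value $\frac12Z^\top J^\top HJZ$. ∎

## Appendix B: Detailed Proof of Theorem 1

Let $T_0$ bound the length of $\pi$. Take $T$ large, in particular so that $T_0\le T^{1/4}$ and $T\le n_{K+1}\le4T$. For $1\le k\le K+1$ set $X_k=n_k\varepsilon_{k-1}^2$, and put
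$$X^*=\max_kX_k,\qquad \bar\varepsilon=T^{-1/2}+\frac1T\sum_{k=1}^{K+1}n_k\varepsilon_{k-1}.$$
Lemma 6 gives $\|X_k\|_p\le Cp^\alpha$. Summing geometric series, and using Markov's inequality with $p=2\log T$, we obtain
$$\mathbb E\bar\varepsilon^2\le\frac CT,\qquad \bar\varepsilon^2\le\frac{C(1+X^*)}T,\qquad \mathbb P(X^*>C\log^\alpha T)\le\frac1T.\tag{5}$$

**Step 1. The closing phase reaches its target.** The trimmed weights in batch $k$ sum to at least $1-n_k^{-1/3}/2$. That batch therefore performs probe $m$ at most
$$\big\lceil(1+n_k^{-1/3})s_k(\psi_{k,m}-\tau_k)_+\big\rceil\tag{6}$$
times. Separating the batches with $n_k<T^{3/4}$ gives
$$S_m\le T_0+K+(1+T^{-1/4})T'\bar\psi_m+\sum_{n_k<T^{3/4}}n_k^{2/3}\le T\bar\psi_m+C\sqrt T.$$
Hence $\mathrm{ov}(\psi)\le C\sqrt T$ for either choice of $\psi$.

The deficits $(T\psi_m-S_m)_+$ sum to the number of remaining rounds plus $\mathrm{ov}(\psi)$. Before rounding, no probe receives more than its deficit. Therefore
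$$S_{T,m}\le\max\{S_m,\lceil T\psi_m\rceil\},\qquad |S_T-T\psi|\le2\,\mathrm{ov}(\psi)+M.\tag{7}$$

**Step 2. Proof of (a).** The target $\psi$ is a mixture of the $\psi_k$ with weights at most $2n_k/T$. By Step 1, $|\phi_T-\psi|\le CT^{-1/2}$. For large $T$, it follows that $\phi_T\in\mathcal F$ and $R_T\le C$ surely. Both $r(\mu;\cdot)$ and $d_\mu$ are convex, so Lemma 5 gives
$$R_T\le C\bar\varepsilon,\qquad D(\mu;\phi_T)\le Cd_\mu(\phi_T)^2\le C_\mu\bar\varepsilon^2.\tag{8}$$

If $g_m(\mu)>0$, then $\psi_{k,m}>0$ requires $\varepsilon_{k-1}>c_\mu$. By (6) and (7),
$$\Gamma_T\le CT_0+C\sum_{k\le K+1}n_k\mathbb 1\{X_k>c_\mu^2n_k\}.$$
The sum is at most $C_\mu X^*$. Its expectation is at most $C_\mu\sum_k\mathbb EX_k^2/n_k\le C_\mu$. Together with (1), (5) and (8), this proves the regret bounds. Lemma 6 gives the mean squared error.

**Step 3. Uniform control of the gap cost.** Assume Condition 3 from now on, so that the constants in (8) are uniform. Suppose $g_m(\mu)>0$ and $\psi_{k,m}>0$. Then $\phi_m^*(\mu)=0$ and $g_m(\hat\mu_{k-1})=0$. Lipschitz continuity gives
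$$\psi_{k,m}\le\beta\varepsilon_{k-1},\qquad g_m(\mu)\le C\varepsilon_{k-1}.\tag{9}$$

Batch $k$ uses such a probe only if $\beta\varepsilon_{k-1}>\tau_k$, and then at most $Cn_k\varepsilon_{k-1}$ times. The expected gap cost of the chasing phase is thus at most
$$C\sum_k\mathbb E\big[X_k\mathbb 1\{X_k>cn_k^{1/3}\}\big]\le C\sum_k\frac{\mathbb EX_k^4}{n_k}\le\frac Cn.\tag{10}$$
This cost is zero if all gaps vanish.

Including the closing phase, (7) and (9) give, for each $m$ with $g_m=g_m(\mu)>0$,
$$g_mS_{T,m}\le C_\pi+C\sqrt{X^*}\sum_kg_m\sqrt{n_k}\,\mathbb 1\{g_m\sqrt{n_k}\le C\sqrt{X^*}\}\le C_\pi+CX^*.$$
With (5) and (8), this proves the high-probability part of (b).

**Step 4. The last target is reachable.** Let $\mathcal G$ be the event that $\beta\varepsilon_{k-1}\le\tau_k/2$ for all $k\le K+1$ with $n_k\ge T^{1/4}$. Markov's inequality with a high moment gives $\mathbb P(\mathcal G^c)\le CT^{-2}$.

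On $\mathcal G$, these indices satisfy $|\psi_k-\psi_{K+1}|\le\tau_k$, so $(\psi_{k,m}-\tau_k)_+\le\psi_{K+1,m}$. By (6), for large $T$,
$$S_m\le CT^{1/4}+(T'+CT^{2/3})\psi_{K+1,m}\le CT^{1/4}+T\psi_{K+1,m}.$$
The algorithm therefore selects $\psi=\phi^*(\hat\mu_K)$, and $|\phi_T-\psi|\le CT^{-3/4}$.

By (7) and (9), the gap cost of the closing phase is then at most $T\sum_mg_m\psi_m+C\varepsilon_K$. The gradient of $D(\mu;\cdot)$ is Lipschitz on $\mathcal F$ and vanishes at $\phi^*(\mu)$, so
$$D(\mu;\phi_T)\le D(\mu;\psi)+C(\varepsilon_K+T^{-3/4})T^{-3/4}.$$
Add the costs of the first two phases, using (10), and use $R_T\le C$ on $\mathcal G^c$. Uniformly over $\Theta$, this gives
$$T\,\mathbb E_\mu R_T\le b_\pi(\mu)+\frac Cn+T\,\mathbb E_\mu r(\mu;\phi^*(\hat\mu_K))+CT^{-1/4}.\tag{11}$$
Lemma 5(iii) gives $r(\mu;\phi^*(\hat\mu_K))\le C\varepsilon_K^2$, which completes (b).

**Step 5. Proof of (c).** By the last bound and Lemma 6, $T\,r(\mu;\phi^*(\hat\mu_K))$ is uniformly integrable, uniformly in $\mu$.

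At a point of differentiability, $\phi^*(\mu+z)$ is supported on $A(\mu)$ for small $z$. Hence
$$r(\mu;\phi^*(\mu+z))=D(\mu;\phi^*(\mu+z))=\tfrac12z^\top J^\top HJz+o(|z|^2).$$
By Lemma 6, the third term on the right of (11) converges to $\kappa(\mu)$.

For (2), we may assume $\bar\kappa(\mu)<\infty$. The supremum in Lemma 7 is then a quadratic form in $\nu-\nu'$. Lemmas 6 and 7 bound the limit superior of the same term by $\bar\kappa(\mu)$. Finally, $b_\pi(\mu_T)\to b_\pi(\mu)$, because $\pi$ has bounded length, the gaps are continuous, and the observation laws are continuous in total variation. ∎

## Appendix C: Detailed Proof of Theorem 2

Fix a smooth, compactly supported density $q$ on $\mathbb R^L$ with finite Fisher information matrix $\mathcal J$. Put $q_h(z)=h^{-L}q(z/h)$.

**Lemma 8.** *Let $\phi^*$ be differentiable at $\mu\in\operatorname{int}\Theta$. Draw $z\sim q_h$, run any algorithm at $\nu=\mu+z/\sqrt T$, and write $\bar{\mathbb E}$ for the joint expectation. Then*
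$$\liminf_{T\to\infty}T\,\bar{\mathbb E}D(\nu;\phi_T)\ge\kappa_h(\mu):=\tfrac12\operatorname{tr}\big(J^\top HJ\,(I^*(\mu)+\mathcal J/h^2)^{-1}\big).$$

*Proof.* Pass to a subsequence attaining the limit inferior, which we may assume finite. By Lemma 5(ii), $I(\nu;\phi_T)\to I^*(\mu)$ and $\phi_T\to\phi^*(\mu)$ in probability.

Let $\|X\|_*^2=\nabla^2\Psi(I^*(\mu))[X,X]$, so that $\|I(\mu;x)\|_*=|H^{1/2}x|$. Taylor expansion gives
$$2D(\nu;\phi_T)=(1+o_P(1))\,\|I(\nu;\phi_T-\phi^*(\nu))\|_*^2 .$$
Replacing $I(\nu;\cdot)$ by $I(\mu;\cdot)$ changes the norm by at most $C|\nu-\mu|\,|\phi_T-\phi^*(\nu)|=o_P(T^{-1/2})$.

Put $P=H^{1/2}J$ and $v_T=\sqrt T H^{1/2}(\phi_T-\phi^*(\mu))$. Differentiability of $\phi^*$ now gives
$$\sqrt{2TD(\nu;\phi_T)}=(1+o_P(1))\big(|v_T-Pz|+o_P(1)\big).$$
Let $v_T'$ be the projection of $v_T$ onto a fixed ball containing all possible values of $Pz$. Then $|v_T'-Pz|$ is bounded and does not exceed $|v_T-Pz|$. Consequently
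$$2T\,\bar{\mathbb E}D(\nu;\phi_T)\ge\bar{\mathbb E}|v_T'-Pz|^2-o(1).$$

Let $\zeta$ be the gradient in $z$ of the log joint density of $z$ and the history. The observation scores are martingale differences, so
$$\bar{\mathbb E}\zeta\zeta^\top=\mathcal J/h^2+\bar{\mathbb E}I(\nu;\phi_T)\to\mathcal J/h^2+I^*(\mu).$$
Since $v_T'$ depends only on the history, integration by parts gives $\bar{\mathbb E}[(v_T'-Pz)\zeta^\top]=P$. The Cauchy–Schwarz inequality yields
$$\bar{\mathbb E}|v_T'-Pz|^2\ge\operatorname{tr}\big(P(\bar{\mathbb E}\zeta\zeta^\top)^{-1}P^\top\big),$$
and the lemma follows. ∎

**Proof of (a).** Use $R_T\ge D(\nu;\phi_T)$ in Lemma 8 and let $h\to\infty$.

**Proof of (b).** Since $\kappa(\mu)>0$, some unit vector $z$ has $I(\mu;Jz)\ne0$. Put $\nu=\mu+hz$ with $h^2=c\log T/T$. By (3) and the chain rule, a small enough $c$ makes the divergence between the laws of the two histories at most $\frac12\log T$.

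Suppose an allocation $\phi$ has regret at most $\eta h^2$ at both parameters. Lemma 5(ii) gives $|\phi-\phi^*(\nu)|=O(h)$, and then
$$h|I(\mu;Jz)|\le|I(\mu;\phi-\phi^*(\mu))|+|I(\nu;\phi-\phi^*(\nu))|+o(h)\le C\sqrt\eta\,h+o(h).$$
This is impossible for small $\eta$ and large $T$. Applying (T5) to the event $\{r(\mu;\phi_T)>\eta h^2\}$ proves (b).

**Proof of (c).** Theorem 1(b), Theorem 1(c) and the reverse Fatou lemma give, for every $n$,
$$\limsup_TT\mathcal R_T(w)\le\int\kappa w+B_n(w)+C/n.\tag{12}$$

For the converse, take algorithms with Bayes regret $\mathcal R_T(w)+o(1/T)$. We bound the two terms of (1) separately.

Let $u_T(\nu)=w(\nu)\,T\,\mathbb E_\nu D(\nu;\phi_T)$ on $\Theta$, and let $u_T=0$ elsewhere. By Tonelli's theorem,
$$\int u_T=\iint u_T(\mu+z/\sqrt T)\,q_h(z)\,dz\,d\mu .$$
Lemma 8 applies at almost every $\mu\in\Theta$. Continuity of $w$ and Fatou's lemma give $\liminf_T\int u_T\ge\int\kappa_hw$. As $h\to\infty$, the right side increases to $\int\kappa w$.

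For the gap cost, run the $T$-round algorithm, and if $\iota(S_T)<n$, perform every probe $n$ more times. The resulting rule belongs to $\Pi_n$, so
$$B_n(w)\le\int w\,\mathbb E_\mu\Gamma_T+Cn\int w\,\mathbb P_\mu(\iota(S_T)<n).$$
On the event $\iota(S_T)<n$, Lemma 5(i) gives $\lambda_{\min}I(\mu;\phi_T)\le Cn/T$. For large $T$ this forces $R_T\ge1$. The last integral therefore tends to zero by (12).

Adding the two bounds gives
$$\liminf_TT\mathcal R_T(w)\ge\int\kappa w+B_n(w)$$
for every $n$. Together with (12), this proves that the limit exists and gives the stated error bound. A diagonal choice of nearly optimal warm starts attains it. ∎

## Appendix D: Detailed Proof of Theorem 4

**Step 1. Removing ties.** Call $\mu$ *tie-free* if no $\sigma_\ell$ equals $\lambda$. At such a point, $\phi^*$ is smooth with support $A(\mu)$, so $\kappa=\bar\kappa$ by Lemma 7. We claim that every $\mu\in\Theta_0$ is a limit of tie-free interior points of $\Theta_0$ with the same active set.

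We have $\lambda=\sum_{\ell\in A}\sigma_\ell/(|A|-1)$. Since every $\phi_\ell^*<1$, at least two links have $\sigma_\ell<\lambda$. The number $j$ of tied links is therefore at most $|A|-2$.

Decrease each tied $\sigma_\ell$ by a small $\eta$. This is possible within $\Theta_0$, because $\lambda>\min_\ell\sigma_\ell\ge\sqrt{a(1-a)}$. Then $\lambda$ decreases by $j\eta/(|A|-1)<\eta$, so the ties disappear and $A$ is unchanged. A further small perturbation moves the point into the interior. This proves the claim. The formula in Section VI shows that $\bar\kappa$ converges to $\bar\kappa(\mu)$ along these points.

**Step 2. Lower bound.** Fix $n$ and any sequence of algorithms. Pass to a subsequence attaining $\liminf_TT\sup_{\Theta_0}\mathbb E_\mu R_T$.

The first $n$ rounds of each algorithm form a mixture of finitely many deterministic rules. Along a further subsequence, these mixtures converge to some $\pi$, and their expected gap costs converge uniformly to the continuous function $b_\pi$.

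By (1) and Lemma 8 with $h\to\infty$, the limit inferior is at least $b_\pi(\mu)+\kappa(\mu)$ at every tie-free interior point of $\Theta_0$. By Step 1, it is at least
$$\sup_{\Theta_0}(b_\pi+\bar\kappa)\ge V_n\ge\sup_{\Theta_0}\bar\kappa>0.$$

**Step 3. Upper bound.** We extend any $n$-round rule to a warm start at small cost. Note that $\min_\ell\sigma_\ell\le\lambda\le1$. For every $m$,
$$\sum_{\ell\ne m}\phi_\ell^*=\min\{1,\sigma_m/\lambda\}\ge c.$$
Hence $\min_{\ell\ne m}\sigma_\ell\le\lambda-c'$, with $c'>0$ uniform over $\Theta$.

After the $n$ rounds, some probe $m$ has been performed at least $n'=\lceil n/L\rceil$ times. Using its first $n'$ observations, select the link $\ell\ne m$ with the smallest empirical variance, and perform probe $\ell$ another $n'$ times. The resulting rule belongs to $\Pi_{n'}$.

By Hoeffding's inequality and a union bound over $m$ and $\ell$, the selected link has $\sigma_\ell\le\lambda$ except with probability $Ce^{-cn'}$. Its probe then has zero gap. The additional expected gap cost is therefore at most $Cn'e^{-cn'}\le C/n$.

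Run TOPAL with this warm start, and apply (2) along convergent subsequences of nearly worst parameters. Taking the infimum over $n$-round rules gives
$$\limsup_TT\inf_{\text{algorithms}}\sup_{\Theta_0}\mathbb E_\mu R_T\le V_n+C/n .$$
Steps 2 and 3 hold for every $n$, so the limit exists and satisfies the stated bounds. A diagonal choice of warm starts attains it. ∎
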